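# Polynomial-Time Quantile Regression without a Nonlinearity Condition: Oracle Rates up to Dimension Nearly $n^{4/5}$ for Designs with Incoherent Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for quantile regression usually require a restricted nonlinearity, small-ball or tail condition on the design. Least squares needs no such condition. Without one, the standard theory for quantile regression stops at about $\sqrt n$ parameters. This paper shows that the barrier can be passed in polynomial time.

We consider $p<n$ covariates with a well-conditioned Gram matrix and rows of squared length $O(p)$. The errors are independent and need no moments, and their densities are bounded above and below near the quantile. The conditional quantile is linear up to an error no larger than the target rate. A sequence of convex programs attains the oracle rate $\sqrt{p/n}$ for $p$ up to $n^{2/3}$, and for $p$ up to $n^{4/5}$ when the rows are nearly orthogonal, both up to logarithmic factors. For nearly orthogonal rows and $p\ll n/\log^2n$, an $L_1$-regularized version attains the near-oracle rate for sparsity up to about $n^2/p^{3/2}$, with a corresponding result under soft sparsity.

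For approximately linear median regression, we prove statistical query and low-degree lower bounds that match the thresholds $n^{4/5}$ and $n^2/p^{3/2}$ in the exponent. With unrestricted computation, the oracle rate holds for all $p\ll n/\log^2 n$. This is evidence of a statistical–computational gap in quantile regression that is present even without sparsity.

**Keywords:** Computational lower bound, Estimation error, Heavy-tailed errors, Quantile regression, Restricted nonlinearity, Semidefinite programming

## 1 Introduction

Quantile regression (QR), introduced by Koenker and Bassett (1978), describes heterogeneous responses and tolerates errors without moments. Both properties rest on a loss function that grows only linearly. Linear growth also has a cost: a large error in a few fitted values changes the objective very little. This paper asks how much of that cost is unavoidable.

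We observe independent responses from the model
$$
Y_i=X_i^T\beta^*+r_i+\epsilon_i,\qquad P(\epsilon_i\le 0)=\tau,\qquad |r_i|\le\delta,\qquad i=1,\dots,n. \tag{1}
$$
Here $0<\tau<1$, and the covariates $X_i\in\mathbb R^p$ and approximation errors $r_i$ are deterministic. Random designs are covered by conditioning. The exactly linear model has $\delta=0$. Series estimation, with bias and variance balanced, has $\delta$ of order $\sqrt{p/n}$.

Belloni and Chernozhukov (2011) control the effect of linear growth through a restricted nonlinearity condition. Wang and He (2024) point out that least squares needs no such condition, and they develop a subgradient analysis that drops it. Their analysis instead requires the error density to be bounded below on an interval $[-b_0,b_0]$. By their inequality (C.7), $b_0$ must be so large that half the second moment of each relevant unit projection of $X_i$ comes from values below $b_0/2$. Their constants therefore deteriorate when some projection is concentrated on a small fraction of the observations.

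Sub-Gaussian assumptions (Pan and Zhou, 2021) exclude such projections. If one assumes only a well-conditioned Gram matrix and $\max_i\|X_i\|_2^2=O(p)$, the theory of Belloni et al. (2019) needs $p^2\ll n$ up to logarithms. Least squares needs only $p\log p\ll n$ (Belloni et al., 2015).

The same issue arises in regression with oblivious outliers, where d'Orsi et al. (2021a, 2021b) assume that the design is well spread. Chen and d'Orsi (2022) show that some designs without this property admit no consistent estimator. They ask which of the others admit one, and whether it can be computed efficiently. Computational barriers of a different kind, driven by the fraction of clean or contaminated responses, are studied by Diakonikolas et al. (2025, 2026) and Compton and Schramm (2026).

Our approach enforces the missing curvature through constraints. The true parameter nearly minimizes a large family of reweighted quantile losses, including losses that concentrate on the rows where a given projection is large. We impose this near-optimality through a semidefinite relaxation. The contributions, under Conditions (C1)–(C3) of Section 3, are as follows.

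- We prove a curvature inequality on the resulting convex set that involves no nonlinearity or spread constant (Theorem 1).
- We obtain polynomial-time estimators with oracle or near-oracle rates for dense, hard sparse and soft sparse coefficients (Theorem 2). The remaining growth conditions involve only the lengths and inner products of the rows of the design.
- We show that these growth conditions are statistically unnecessary (Theorem 3). For nearly orthogonal rows and approximately linear medians, the dense and hard sparse conditions are matched in the exponent by statistical query and low-degree lower bounds (Theorem 4).

The table summarizes the dense case, with $\max_i\|X_i\|_2^2=O(p)$ and $\delta^2=p/n$. It concerns the rate $\sqrt{p/n}$ and ignores factors $n^{o(1)}$. We call the rows *incoherent* if $\max_{i\ne j}|X_i^TX_j|=O(\sqrt{p\log n})$.

| Method | Arbitrary rows | Incoherent rows |
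|---|---|---|
| Ordinary QR (Example 1) | can fail for $p>n^{1/2}$ | can fail for $p>n^{2/3}$ |
| Proposed estimator | succeeds for $p<n^{2/3}$ | succeeds for $p<n^{4/5}$ |
| Efficient statistical query algorithms | can fail for $p>n^{4/5}$ | can fail for $p>n^{4/5}$ |
| Unrestricted computation | succeeds for $p<n$ | succeeds for $p<n$ |

Several tools are borrowed. Minimax comparison with competing fits appears in Audibert and Catoni (2011). Our spectral bound adapts the Cauchy–Schwarz and decoupling argument for random cubic forms of Ge and Ma (2015) and Hopkins et al. (2015). The estimator in Theorem 3 is related to regression depth (Rousseeuw and Hubert, 1999) and multiscale sign tests (Dümbgen and Johns, 2004). The lower bound uses the hidden-direction method of Diakonikolas et al. (2017, 2019).

Section 2 describes the obstruction and defines the estimator. Section 3 gives its theory. Section 4 treats statistical and computational limits, and Section 5 discusses what remains open. Proofs are in the appendices.

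**Notation.** Let $n\ge3$ and $L=\log n$. The symbols $\circ$ and $\otimes$ denote entrywise and Kronecker products, $\preceq$ is the semidefinite order, and $\|M\|$ is the operator norm. The positive constants $c,C$ may change between lines. They depend only on quantities called constants in the assumptions.

## 2 Preliminaries

### 2.1 Background

Let $\mathbb X$ be the $n\times p$ design matrix and $V$ its column space. Put
$$
A=\mathbb X/\sqrt n,\qquad G=AA^T,\qquad h=\max_iG_{ii},\qquad \theta=\max_{i\ne j}|G_{ij}|\le h .
$$
For a whitened design, $G$ is the hat matrix and $h$ is the maximal leverage. With $\rho_\tau(t)=t\{\tau-\mathrm I(t<0)\}$, define
$$
F(\beta)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta)+\lambda\|\beta\|_1 .
$$
Minimizing $F$ gives ordinary QR when $\lambda=0$ and QR-LASSO when $\lambda>0$. An intercept, if present, is treated like any other column.

**Example 1.** Let $\tau=1/2$, $\delta^2=p/n\to0$ and $n$ be even. Choose $\mu\in[\sqrt p,p]$ with $p\mu/n\to\infty$, and put $k=\lfloor n/\mu\rfloor$. The design has three groups of rows.

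- The first $k$ rows are $\sqrt\mu\,e_1$, with $r_i=0$.
- Rows $k+1,\dots,n/2$ are $8(\delta\sqrt\mu)^{-1}e_1$, with $r_i=-\delta$.
- The other rows have first entry zero, independent standard normal entries elsewhere, and $r_i=0$.

With probability tending to one, $A^TA$ is well conditioned, $h\le Cp/n$ and $\theta\le C(\mu+\sqrt{pL})/n$.

Let $\beta^*=(\delta^2\sqrt\mu/16)e_1$ and let the errors be uniform on $[-1,1]$. In the second group $Y_i=\epsilon_i-\delta/2$. The total check loss separates into a function of $\beta_1$ and a function of the other coordinates. The derivative of the former at zero is at least
$$
-\frac{k\sqrt\mu}2+\frac8{\delta\sqrt\mu}\cdot\frac n2\cdot\frac\delta4\,\{1+o_P(1)\},
$$
which is positive with probability tending to one. Ordinary QR then has a nonpositive first coordinate, and its squared error is at least $(p/n)\cdot p\mu/(256n)$. The choices $\mu=p$ and $\mu=\sqrt p$ give the first line of the table.

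In this example, giving more weight to the first group removes the problem. In general the offending direction is unknown, and there may be exponentially many candidates.

### 2.2 Characterizing the estimator

Let $\kappa^2=C_0(k_u+1)h\theta L$, where $k_u$ is an upper bound for $\|G\|$ and $C_0$ is a sufficiently large absolute constant. Let $b_1,\dots,b_n$ be the columns of $(G+hI)^{1/2}$.

Define $\mathcal K$ as the set of pairs $(w,z)\in[0,\infty)^n\times\mathbb R^n$ with the following property. There is an $n^2\times n^2$ matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le1$ such that the matrix $\Omega$ with entries
$$
\Omega_{ij}=(b_i\otimes b_j)^T\,\Gamma\,(b_i\otimes b_j)
$$
satisfies
$$
h\operatorname{tr}\Omega\le\kappa^2,\qquad ww^T\preceq\Omega,\qquad zz^T\preceq\Omega\circ G. \tag{2}
$$
By Schur complements these are linear matrix inequalities. Hence $\mathcal K$ is convex and compact.

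Given a center $\bar\beta$ and a radius $\nu>0$, let $\mathbb C(\bar\beta,\nu)$ consist of all $\beta$ with $\sqrt n\|\beta-\bar\beta\|_2\le\nu$ and
$$
\sum_{i=1}^n\Big[w_i\{\rho_\tau(Y_i-X_i^T\beta)-2\}-\rho_\tau\{w_i(Y_i-X_i^T\bar\beta)-\nu z_i\}\Big]\le3\kappa\nu
\quad\text{for all }(w,z)\in\mathcal K. \tag{3}
$$
If $z=w\circ Ad$ with $\|d\|_2\le1$, the last term in the sum is the $w$-weighted loss of the competitor $\bar\beta+\nu d/\sqrt n$. Thus (3) says that no nearby competitor is much better than $\beta$ under any admissible weighting.

The estimator is computed in stages. Start from $\beta^{(0)}=0$ and $\nu_0=n(\|Y\|_\infty+2)$, and set
$$
\beta^{(k+1)}\in\arg\min\{F(\beta):\beta\in\mathbb C(\beta^{(k)},\nu_k)\},\qquad \nu_{k+1}=\nu_k/2. \tag{4}
$$
Stop when $\nu_k<1$ or the constraint set is empty. Let $\widehat\beta$ be the last iterate.

The left side of (3) is convex in $\beta$ and concave in $(w,z)$. The most violated constraint is therefore found by a semidefinite program of size polynomial in $n$. The ellipsoid method (Grötschel et al., 1988) solves each stage to a prescribed accuracy in polynomial time, and there are $O(\log\nu_0)$ stages.

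We state the results for exact solutions. The proofs tolerate errors of $1/n$ in $F$ and $\kappa\nu$ in (3), and they show that $\beta^*$ satisfies (3) with a strict margin.

## 3 Main theory

### 3.1 Conditions and a preliminary bound

**Condition (C1).** The errors are independent, and their densities are at least a constant $m_0>0$ on $[-1,1]$. Also $\delta\le1$, and $P(|\epsilon_i|\le\delta)\le\bar m\delta$ for a constant $\bar m$.

**Condition (C2).** $m_1I\preceq A^TA\preceq k_uI$ for positive constants $m_1,k_u$.

**Condition (C3).** $hL^2\le c$ for a sufficiently small constant $c$.

**Remark 1.** Any other fixed interval in (C1) is handled by rescaling the response. When $\delta=0$, no upper bound on the densities is needed. Conditions (C2) and (C3) can be checked from the design. Since $h\ge m_1p/n$, they imply that $p<n$ and that $n$ exceeds a large constant.

We consider two choices of $\lambda$, each with an effective dimension $B$:

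- *Dense case:* $\lambda=0$ and $B=p+n\delta^2+L$.
- *Regularized case:* $\lambda=k_0\sqrt{L/n}$, where the constant $k_0$ is sufficiently large in terms of $k_u$, and
$$
B=\min_{S\subset\{1,\dots,p\}}\big\{|S|L+\sqrt{nL}\,\|\beta^*_{S^c}\|_1\big\}+n\delta^2+L .
$$

For $u\in\mathbb R^n$, put $H(u)=\sum_i\min(u_i^2,|u_i|)$. Standard empirical process arguments control $H$ of the error in the fitted values.

**Lemma 1.** *Assume (C1)–(C3). With probability at least $1-C/n$, the following holds for every $\beta$ with $F(\beta)\le F(\beta^*)+1/n$. The vector $u=\mathbb X(\beta-\beta^*)$ satisfies $H(u)\le CB$ in the dense case, and $H(u)\le C(B+\sqrt B\|u\|_2)$ in the regularized case.*

A nonlinearity condition is normally used to pass from $H(u)$ to $\|u\|_2^2$. We use the constraint (3) for this step.

### 3.2 Properties of weighted subgradients

Let $\psi_i=\tau-\mathrm I(\epsilon_i\le0)$. Up to sign and scale, $A^T(w\circ\psi)$ is a subgradient of the $w$-weighted loss at the true quantiles. The next lemma bounds it uniformly over the relaxation.

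**Lemma 2.** *Assume (C1)–(C3). With probability at least $1-1/n$, all $(w,z)\in\mathcal K$ satisfy*
$$
\|A^T(w\circ\psi)\|_2\le\sqrt2\,\kappa\qquad\text{and}\qquad|\psi^Tz|\le\sqrt2\,\kappa .
$$

The central result is a curvature inequality on the feasible set.

**Theorem 1.** *Assume (C1)–(C3). With probability at least $1-C/n$, the following holds for all $(\bar\beta,\nu)$ with $\sqrt n\|\bar\beta-\beta^*\|_2\le\nu$.*

*(i) The true parameter $\beta^*$ belongs to $\mathbb C(\bar\beta,\nu)$.*

*(ii) If $\beta\in\mathbb C(\bar\beta,\nu)$ and $\sqrt n\|\beta-\beta^*\|_2>\nu/2$, then $u=\mathbb X(\beta-\beta^*)$ satisfies*
$$
\|u\|_2^2\le C\,(1+\kappa\nu L^2)\,H(u). \tag{5}
$$

**Remark 2.** The ball constraint alone gives $\|u\|_\infty\le2\sqrt h\,\nu$, and hence (5) with $\sqrt h$ in place of $\kappa L^2$. Constraint (3) improves this coefficient by the factor $\sqrt\theta$, up to logarithms. The statement is uniform in the center, so the same observations can be used at every stage.

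### 3.3 Oracle and near-oracle estimation error bounds

**Theorem 2.** *Assume (C1)–(C3), and let $\widehat\beta$ be defined by (4). The following bounds hold with probability at least $1-C/n$.*

*(i) (Dense case)*
$$
\|\widehat\beta-\beta^*\|_2^2\le C\,\frac Bn\,\big(1+Bh\theta L^5\big).
$$

*(ii) (Regularized case) If $Bh\theta L^5\le c$, then $\|\widehat\beta-\beta^*\|_2^2\le CB/n$.*

By (C2), the same bounds hold for the prediction error $n^{-1}\|\mathbb X(\widehat\beta-\beta^*)\|_2^2$. The estimator uses no knowledge of $m_0$, $\delta$ or the sparsity of $\beta^*$.

**Corollary 1.** *Assume (C1), (C2) and $L\le p\le cn/L^2$. Suppose that $\|X_i\|_2^2\le Kp$ and $|X_i^TX_j|\le K\sqrt{pL}$ for all $i\ne j$, where $K$ is a constant. Each statement below holds with probability at least $1-C/n$.*

*(i) (No sparsity) If $\delta^2\le p/n$, the unpenalized estimator satisfies*
$$
\|\widehat\beta-\beta^*\|_2^2\le C\,\frac pn\Big(1+\frac{p^{5/2}L^{11/2}}{n^2}\Big).
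$$
*Without the assumption on $X_i^TX_j$, this holds with $p^3L^5$ in place of $p^{5/2}L^{11/2}$.*

*(ii) (Hard sparsity) Suppose $\|\beta^*\|_0\le s$ for some $s\ge1$, $\delta^2\le sL/n$ and $sp^{3/2}L^{13/2}\le cn^2$. Then the regularized estimator satisfies $\|\widehat\beta-\beta^*\|_2^2\le CsL/n$.*

*(iii) (Soft sparsity) Suppose $\|\beta^*\|_1\le R$ for some $R\ge\sqrt{L/n}$, $\delta^2\le R\sqrt{L/n}$ and $Rp^{3/2}L^6\le cn^{3/2}$. Then the regularized estimator satisfies $\|\widehat\beta-\beta^*\|_2^2\le CR\sqrt{L/n}$.*

**Remark 3.** Incoherence does not prevent a projection from being concentrated on a vanishing fraction of the rows; Example 1 with $\mu=\sqrt p$ is incoherent. More generally, incoherence holds with high probability for independent rows of the form $W_i+Z_i$. Here $W_i$ is centered and sub-Gaussian with bounded variance proxy and possibly singular covariance, and $Z_i$ is arbitrary subject to $\|Z_i\|_2^2\le\sqrt p$.

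## 4 Statistical and computational limits

We first show that the term $Bh\theta L^5$ in Theorem 2 is not a statistical necessity.

**Theorem 3.** *Assume (C1)–(C3). In both the dense and the regularized case, there is an estimator $\widetilde\beta$ such that $\|\widetilde\beta-\beta^*\|_2^2\le CB/n$ with probability at least $1-C/n$.*

This estimator minimizes $F$ subject to exponentially many nonconvex sign constraints, given in Appendix B.

To examine whether such a search can be avoided, we use two standard restricted models of computation.

- A *statistical query algorithm* (Feldman et al., 2017) adaptively submits functions $\phi(X,Y)\in[0,1]$ to the oracle $\mathrm{VSTAT}(n)$. If $\pi=E\phi$, the oracle returns any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.
- A statistic has *samplewise degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations (see Brennan et al., 2021). This includes all polynomials of degree $D$ in the data.

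**Theorem 4.** *Fix $0<\sigma\le\gamma<1$ and $0<\varepsilon<\sigma+3\gamma/2-2$. Let $s=\lfloor n^\sigma\rfloor$, $p=\lfloor n^\gamma\rfloor$, $\tau=1/2$ and $\delta^2=s/n$. For large $n$, there are a distribution $P_0$ of $(X,Y)$ with coefficient vector zero and finitely many distributions $P_v$ with $s$-sparse coefficient vectors $\beta_v$, such that*
$$
\|\beta_v\|_2^2\ge c\,\frac sn\cdot\frac{sp^{3/2}}{n^{2+\varepsilon}}. \tag{6}
$$
*If $v$ is uniformly distributed, the following hold as $n\to\infty$.*

*(i) Draw $n$ observations from any of these distributions, and condition on the design and certain latent labels. With probability tending to one, the sample follows (1) and satisfies (C1)–(C3) and the two row conditions of Corollary 1, with absolute constants.*

*(ii) Consider any randomized algorithm that makes at most $\exp(n^{\varepsilon/5})$ queries. There are valid $\mathrm{VSTAT}(n)$ oracles for the $P_v$ under which its output $\check\beta$ satisfies $\|\check\beta-\beta_v\|_2\ge\|\beta_v\|_2/2$ with probability tending to one.*

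*(iii) Uniformly over statistics $T$ of samplewise degree at most $n^{\varepsilon/5}$,*
$$
\big|E_vE_{P_v^n}T-E_{P_0^n}T\big|\le o(1)\,\{\operatorname{Var}_{P_0^n}T\}^{1/2}.
$$

**Remark 4.** The right side of (6) exceeds the near-oracle squared rate by a power of $n$. The threshold $s=n^2/p^{3/2}$ therefore matches Corollary 1(ii) in the exponent. For $s=p$, the bound is $cp^{7/2}/n^{3+\varepsilon}$, which also matches the second term of Corollary 1(i) beyond the threshold. Part (iii) bears on estimation because an estimator with error below $\|\beta_v\|_2/2$ distinguishes $P_0$ from $P_v$ through its norm.

## 5 Discussions

A projection concentrated on a few observations can defeat ordinary quantile regression. When the leverage is small, this is not a statistical obstacle, and convex optimization overcomes it well beyond $\sqrt n$ parameters. For incoherent rows, the range in which it does so is matched by the lower bounds of Theorem 4.

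The results have the following limits.

- Theorem 4 concerns two restricted models of computation. It is not a proof against all polynomial-time algorithms.
- The lower bound uses an approximation error of the order of the target rate. The upper bounds include $\delta=0$, but their sharpness in that case is open.
- For arbitrary rows, the range $n^{2/3}<p<n^{4/5}$ is unresolved.
- The case $p\ge n$ is not covered. The sparsity threshold $n^2/p^{3/2}$ decreases to $\sqrt n$ as $p$ approaches $n$.
- The semidefinite programs are large, and no claim of practical efficiency is made.

## Appendix A Proof of the main theory

Lemmas 1 and 2 are proved in Appendix C.

Call an index $i$ *informative* for $u\in V$ if $|\epsilon_i|\le1$ and $\epsilon_iu_i>0$. Let $N_u(t)=\#\{i:|u_i|>t\}$, and let $N_u^*(t)$ be the same count restricted to informative indices.

**Lemma A.1.** *There are deterministic families $\mathcal S_j$, $j\ge1$, of subsets of $\{1,\dots,n\}$, and numbers $\ell_j=C4^jL$, with the following properties.*

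*(a) If $u\in V$ and $0<t<\max_iu_i$, then some $j$ and some $I\in\mathcal S_j$ satisfy*
$$
\{i:u_i>t\}\subset I\subset\{i:u_i>t/4\},\qquad \ell_j\le ChL\|u\|_2^2/t^2 .
$$

*(b) With probability at least $1-1/n$,*
$$
\Big|\sum_{i\in I}\{\mathrm I(\epsilon_i\in J)-P(\epsilon_i\in J)\}\Big|\le\sqrt{|I|\ell_j}
$$
*for all $j$, all $I\in\mathcal S_j$ and each $J\in\{(-\infty,0],\,(0,1],\,[-1,0)\}$. On this event, for all $u\in V$ and $t>0$,*
$$
N_u^*(t/4)\ge\frac{m_0}2N_u(t)-\frac{C_1hL\|u\|_2^2}{t^2}. \tag{A.1}
$$

**Proof.** Let $g$ be a standard normal vector. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that the Euclidean unit ball has a $t$-net in a norm $\|\cdot\|_*$ of log-cardinality at most $C(E\|g\|_*/t)^2$. Here $E\|Ag\|_\infty\le\sqrt{2h\log(2n)}$.

Put $t_j=2^{-j}\sqrt h$. Then $\{Ad:\|d\|_2\le1\}$ has a $(t_j/4)$-net in the supremum norm with at most $e^{\ell_j}$ points. Let $\mathcal S_j$ consist of the sets $\{i:y_i>3t_j/4\}$ for $y$ in this net.

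For (a), write $u=Ad$. Since $t<\sqrt h\|d\|_2$, there is a $j\ge1$ with $t_j\|d\|_2\le t<2t_j\|d\|_2$. The net point closest to $u/\|d\|_2$ gives the required set. The bound on $\ell_j$ follows from (C2).

For (b), Hoeffding's inequality bounds the failure probability by $\sum_j6e^{\ell_j}e^{-2\ell_j}\le1/n$. On the resulting event, each of the intervals $(0,1]$ and $[-1,0)$ contains at least
$$
m_0|I|-\sqrt{|I|\ell_j}\ge m_0|I|/2-\ell_j/(2m_0)
$$
of the errors indexed by $I$. Applying (a) to $u$ and to $-u$ gives (A.1). $\square$

**Lemma A.2.** *Let $C'$ be a constant, and suppose $N_u(t)\le C'hL\|u\|_2^2/t^2$ for all $t\ge t_0$. If the constant in (C3) is small enough, then $\|u\|_2^2\le2\sum_i\min(u_i^2,t_0^2)$.*

**Proof.** We have $\|u\|_2^2-\sum_i\min(u_i^2,t_0^2)=\int_{t_0}^\infty2tN_u(t)\,dt$. The range $t\le\|u\|_2/(2\sqrt n)$ contributes at most $\|u\|_2^2/4$, and the integrand vanishes for $t\ge\|u\|_2$. The remaining range contributes at most $2C'hL\log(2\sqrt n)\|u\|_2^2\le\|u\|_2^2/4$. $\square$

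**Proof of Theorem 1.** We work on the events of Lemma 2 and Lemma A.1. Put $d^*=\sqrt n(\beta^*-\bar\beta)$. Then $\|d^*\|_2\le\nu$ and $Y_i-X_i^T\bar\beta=\epsilon_i+r_i+(Ad^*)_i$.

For (i), we use two inequalities: $\rho_\tau(t)\ge\psi_it$ for all $t$, and $\rho_\tau(\epsilon_i+r_i)\le\psi_i\epsilon_i+1$. Since $|\psi_ir_i|\le1$, the left side of (3) at $\beta^*$ is at most
$$
\nu\psi^Tz-(w\circ\psi)^TAd^*\le2\sqrt2\,\kappa\nu<3\kappa\nu .
$$

For (ii), write $d=\sqrt n(\beta-\beta^*)$, $u=Ad$ and $U=\|u\|_2^2$. Then $\nu/2<\|d\|_2\le2\nu$. The proof has four steps.

*Step 1: a weighted inequality.* Define
$$
D_i=\rho_\tau(\epsilon_i-u_i)-\rho_\tau(\epsilon_i)+\psi_iu_i\ge0 .
$$
If $i$ is informative for $u$, then $D_i=(|u_i|-|\epsilon_i|)_+\ge|u_i|-1$.

Take any $v\in\mathbb R^n$, and put
$$
N^2=\|d\|_2^2+\|v-u\|_2^2/h,\qquad \alpha=N^2+\sqrt h\,\|v\|_4^2/\kappa .
$$
The vector $v$ is the image of a vector of length $N$ under the matrix $[A,\sqrt hI]$. The product of this matrix with its transpose is $G+hI$. Hence $v_i=b_i^Ty$ for some $y$ with $\|y\|_2\le N$.

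Choose
$$
\Gamma=\alpha^{-2}(y\otimes y)(y\otimes y)^T,\qquad w=(v\circ v)/\alpha,\qquad z=w\circ Ad^*/\nu .
$$
Then $\operatorname{tr}\Gamma\le1$, $\Omega=ww^T$ and $h\operatorname{tr}\Omega\le\kappa^2$. Also $zz^T\preceq(ww^T)\circ G$, because $d^*d^{*T}\preceq\nu^2I$. Thus $(w,z)\in\mathcal K$.

For this pair, (3) reads
$$
\sum_iw_i\{\rho_\tau(\epsilon_i+r_i-u_i)-\rho_\tau(\epsilon_i+r_i)-2\}\le3\kappa\nu .
$$
The function $\rho_\tau$ is 1-Lipschitz, and Lemma 2 gives $|\sum_iw_i\psi_iu_i|\le3\kappa\nu$. Therefore $\sum_iw_i(D_i-4)\le6\kappa\nu$, that is,
$$
\sum_iv_i^2(D_i-4)\le6\kappa\nu N^2+6\nu\sqrt h\,\|v\|_4^2 . \tag{A.2}
$$

*Step 2: choice of $v$.* Let $\Lambda=C_2L$ for a large constant $C_2$. Let $J=\lceil\log_2(2\sqrt n)\rceil$ and $T_j=2^{-j}\sqrt U$. By (C3), $4J\Lambda h\le1/4$.

Some $j\in\{1,\dots,J\}$ satisfies $T_j^2N_u(T_j)\ge\Lambda hU$. Otherwise
$$
U\le nT_J^2+\sum_{j=1}^J4T_j^2N_u(T_j)\le U/2,
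$$
which is impossible. Let $T=T_j$ for the smallest such $j$. The same dyadic decomposition gives
$$
\sum_{|u_i|>2T}u_i^2\le4J\Lambda hU\le U/4 .
$$
Take $v_i=\operatorname{sgn}(u_i)\min(|u_i|,2T)$ and $W=\sum_i|v_i|^3$. Then
$$
\tfrac34U\le\|v\|_2^2\le U,\qquad N^2\le CL^2U,\qquad W\ge\Lambda hUT,\qquad\|v\|_4^4\le2TW. \tag{A.3}
$$

*Step 3: a bound on $W$.* By (A.1), and by (A.3) with $C_2$ large,
$$
\sum_{i\text{ informative}}|v_i|^3\ge\frac1{64}\int_0^{2T}3t^2N_u^*(t/4)\,dt
\ge\frac1{64}\Big(\frac{m_0}2W-6C_1hLUT\Big)\ge\frac{m_0}{256}W .
$$
The left side of (A.2) is therefore at least $m_0W/256-5U$.

Since $\nu\le2\sqrt{U/m_1}$, the last term of (A.2) is at most
$$
6\nu\sqrt{2hTW}\le6\nu W\sqrt{2/(\Lambda U)}\le12W\sqrt{2/(m_1\Lambda)}\le m_0W/512 .
$$
It follows that $W\le CU(1+\kappa\nu L^2)$.

*Step 4: interpolation.* Split the coordinates according to whether $|v_i|\le1$. The Cauchy–Schwarz inequality gives
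$$
\tfrac34U\le\|v\|_2^2\le H(u)+\sqrt{H(u)\,W}.
$$
Substituting the bound on $W$ and solving for $U$ yields (5). $\square$

**Proof of Theorem 2.** We work on the events of Lemmas 1, 2 and A.1.

We first check the initial radius. Take $u=\mathbb X\beta^*$. Every informative index has $|u_i|\le\|Y\|_\infty+2$, so $N_u^*(t/4)=0$ for $t\ge t_0=4(\|Y\|_\infty+2)$. By (A.1) and Lemma A.2, $\|u\|_2^2\le2nt_0^2$. Since (C3) forces $n\ge32/m_1$, we get $\sqrt n\|\beta^*\|_2\le\nu_0$.

Let $C_3$ be a large constant. Put $\nu_*=C_3(\sqrt B+B\kappa L^2)$ in the dense case and $\nu_*=C_3\sqrt B$ in the regularized case. Suppose that $\sqrt n\|\beta^{(k)}-\beta^*\|_2\le\nu_k$ and $\nu_k\ge\nu_*$. By Theorem 1(i), $\beta^{(k+1)}$ exists and $F(\beta^{(k+1)})\le F(\beta^*)$.

We claim that $\sqrt n\|\beta^{(k+1)}-\beta^*\|_2\le\nu_k/2$. If not, $u=\mathbb X(\beta^{(k+1)}-\beta^*)$ has length between $c\nu_k$ and $C\nu_k$. Then (5) and Lemma 1 give
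$$
\nu_k^2\le CB(1+\kappa\nu_kL^2)\quad\text{(dense)},\qquad
\nu_k\le C\sqrt B(1+\kappa\nu_kL^2)\quad\text{(regularized)}.
$$
In the regularized case, $C\sqrt B\kappa L^2\le1/2$ by assumption. In both cases $\nu_k<\nu_*$ follows if $C_3$ is large, which is a contradiction.

By induction, the first $k$ with $\nu_k<\nu_*$ satisfies $\sqrt n\|\beta^{(k)}-\beta^*\|_2\le\nu_k$. All later stages together move $\sqrt n\beta^{(k)}$ by at most $2\nu_k$. Hence $\sqrt n\|\widehat\beta-\beta^*\|_2\le3\nu_*$. Substituting the value of $\kappa$ completes the proof. $\square$

**Proof of Corollary 1.** In Theorem 2, use $h\le Kp/n$ together with either $\theta\le K\sqrt{pL}/n$ or $\theta\le h$. In (i), $B\le3p$. In (ii), taking $S$ to be the support gives $B\le3sL$. In (iii), taking $S=\{j:|\beta_j^*|>\sqrt{L/n}\}$ gives $B\le4R\sqrt{nL}$. $\square$

## Appendix B Proofs for Section 4

**Proof of Theorem 3.** Let $\widetilde\beta$ minimize $F$ over the closed set of $\beta$ that satisfy, for all $j$ and all $I\in\mathcal S_j$,
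$$
\begin{aligned}
\#\{i\in I:Y_i<X_i^T\beta-1\}&\le\tau|I|+\sqrt{|I|\ell_j},\\
\#\{i\in I:Y_i>X_i^T\beta+1\}&\le(1-\tau)|I|+\sqrt{|I|\ell_j}.
\end{aligned}
$$
Put $\widetilde\beta=0$ if this set is empty. On the event of Lemma A.1, the set contains $\beta^*$.

Let $u=\mathbb X(\widetilde\beta-\beta^*)$. For $12\le t<\max_iu_i$, take $I$ from Lemma A.1(a). Every $i\in I$ has $u_i>3$, so $\epsilon_i\le1$ implies $Y_i<X_i^T\widetilde\beta-1$. Hence
$$
(\tau+m_0)|I|-2\sqrt{|I|\ell_j}\le\tau|I|+\sqrt{|I|\ell_j},
$$
which gives $|I|\le9\ell_j/m_0^2$. The same argument applies to $-u$.

Therefore $N_u(t)\le ChL\|u\|_2^2/t^2$ for all $t\ge12$. Lemma A.2 gives $\|u\|_2^2\le24H(u)$, and Lemma 1 then gives $\|u\|_2^2\le CB$. $\square$

**Proof of Theorem 4.** The construction hides the first two conditional moments of the relevant projection.

*Step 1: construction.* Put $\eta=\delta/6$ and $q=n^{1+\varepsilon}p^{-3/2}$. The assumptions imply, for large $n$,
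$$
q/\eta^2\to0,\qquad q\sqrt p\ge n^\varepsilon,\qquad s\ge\sqrt p .
$$
Define $z_0,z_1>0$ by
$$
qz_1=(1-q)\eta z_0,\qquad qz_1^2+(1-q)z_0^2=1. \tag{B.1}
$$
Then $z_0=\{1+o(1)\}\sqrt q/\eta\to0$ and $1\le z_1\le q^{-1/2}$. Put
$$
a=\eta/z_0,\qquad M=1+az_1,\qquad \omega=z_0/L,\qquad \zeta=\sqrt{1-\omega^2}.
$$
Note that $M\to\infty$ and $\omega\ge1/n$.

Let $\ell$ be uniform on $\{-1,0,1\}$. Given $\ell$, let $Y$ be uniform on $[\ell M-2,\ell M+2]$. Let $I$ be Bernoulli$(q)$ and independent of $Y$. Given $(Y,I)$, draw a sign $S\in\{-1,1\}$ with mean $\ell$ if $I=1$, and with mean $-\eta\ell$ if $I=0$. Put $Z=Sz_I$. By (B.1),
$$
E(Z\mid Y)=0,\qquad E(Z^2\mid Y)=1. \tag{B.2}
$$

Let $v$ range over the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. With an independent $g\sim N(0,I_p)$, define $P_v$ and $\beta_v$ by
$$
X=(\zeta Z+\omega v^Tg)v+(I_p-vv^T)g,\qquad \beta_v=(a/\zeta)v .
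$$
Under $P_0$, take $X=g$ with the same $Y$. Since $a^2\ge\eta^4/(2q)$, inequality (6) holds.

*Step 2: proof of (i).* Condition on the design and on the labels $(I,S)$. The responses are then independent. When $S=1$, their laws are as follows.

| Label | Probabilities of $\ell=-1,0,1$ | Median | Density within distance 1 of the median |
|---|---|---|---|
| $I=1$ | $0,\ 1/3,\ 2/3$ | $M-1=az_1$ | $1/6$ |
| $I=0$ | $(1+\eta)/3,\ 1/3,\ (1-\eta)/3$ | $-4\eta$ | $1/12$ |

The case $S=-1$ is the reflection. We have $X^T\beta_v=aZ+\eta v^Tg/(\zeta L)$ and $az_0=\eta$. So all $n$ approximation errors are at most $6\eta=\delta$ with probability tending to one. Under $P_0$, the median is zero and the density near it is $1/12$. This verifies (C1).

Since $EZ^4\le1/q=o(n)$, we have $n^{-1}\sum_i(v^TX_i)^2\to1$ in probability. The components orthogonal to $v$ are standard normal and independent of the $v^TX_i$, and $p/n\to0$. Hence $\|A^TA-I_p\|\to0$ in probability.

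With probability tending to one, $\max_i(v^TX_i)^2\le4/q\le\sqrt p$. Gaussian tail bounds then give both row conditions, and (C3) follows from $\gamma<1$. The same statements hold for the Gaussian design of $P_0$.

*Step 3: correlations.* Let $R_v=dP_v/dP_0$, $\chi(v,v')=E_0\{(R_v-1)(R_{v'}-1)\}$ and $\varrho=v^Tv'$. Write $\mathsf h_k$ for the orthonormal Hermite polynomials. For $|t|<1$, Mehler's formula states that
$$
K_t(x,x'):=\sum_{k\ge0}t^k\mathsf h_k(x)\mathsf h_k(x')=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{2txx'-t^2(x^2+x'^2)}{2(1-t^2)}\Big\}.
$$
We have $R_v(x,y)=E\{K_\zeta(Z,v^Tx)\mid Y=y\}$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Orthogonality of the Hermite polynomials and (B.2) give
$$
\chi(v,v')=EK_{\zeta^2\varrho}(Z,Z')-1=\sum_{k\ge3}(\zeta^2\varrho)^kE\big[E\{\mathsf h_k(Z)\mid Y\}^2\big].
$$
The first expression yields
$$
|\chi(v,v')|\le\omega^{-1}e^{|\varrho|z_1^2}\le ne^{|\varrho|/q}. \tag{B.3}
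$$

For the second expression, use $\mathsf h_k(x)=E(x+\mathrm ig_1)^k/\sqrt{k!}$, which implies $|\mathsf h_k(x)|\le4^k\max(1,|x|)^k$. The $k$th term is therefore at most $4q^2(16|\varrho|/q)^k$ in absolute value. Put $\varrho_0=n^{\varepsilon/4}/\sqrt p$, which is $o(q)$. Then
$$
|\chi(v,v')|\le C\varrho_0^3/q=Cn^{-1-\varepsilon/4}\qquad\text{whenever }|\varrho|\le\varrho_0. \tag{B.4}
$$

Now fix $v$ and let $v'$ be uniform. Hoeffding's (1963) comparison of sampling with and without replacement gives, for $|t|\le s$,
$$
Ee^{t\varrho}\le\big[1+(s/p)\{\cosh(t/s)-1\}\big]^s\le e^{t^2/p}.
$$
Thus $Ee^{\sqrt p|\varrho|}\le2e$. For $1\le k\le n^{\varepsilon/5}$ we have $k/q\le\sqrt p/2$, so (B.3) gives
$$
E\{|\chi(v,v')|^k\,\mathrm I(|\varrho|>\varrho_0)\}\le2e\,n^k\exp(-n^{\varepsilon/4}/2). \tag{B.5}
$$

*Step 4: proof of (ii).* Fix a query $\phi$, with mean $\pi_0$ under $P_0$ and $\pi_v$ under $P_v$. Suppose that $\pi_0$ is not a valid answer for $P_v$, and put $\Delta=|\pi_v-\pi_0|$. Then
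$$
\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+\Delta<2n\Delta^2 .
$$
Let $\mathcal V$ be the set of such $v$ with a given sign of $\pi_v-\pi_0$, and suppose it has probability $\xi>0$. Absolute continuity then implies $0<\pi_0<1$.

Apply the Cauchy–Schwarz inequality under $P_0$ to $\phi-\pi_0$ and the average of $R_v-1$ over $\mathcal V$. Together with (B.4) and (B.5), this gives
$$
\frac1{2n}\le E\{\chi(v,v')\mid v,v'\in\mathcal V\}\le Cn^{-1-\varepsilon/4}+2e\,n\,\xi^{-1}\exp(-n^{\varepsilon/4}/2).
$$
Hence $\xi\le\exp(-n^{\varepsilon/4}/3)$ for large $n$.

Let the oracle answer $\pi_0$ whenever this is valid, and $\pi_v$ otherwise. Fix the random seed of the algorithm. Take a union bound over the queries it makes when all answers are the $P_0$-means. For all but an $o(1)$ fraction of $v$, the algorithm receives exactly these answers and returns the same vector.

If that vector is at distance less than $\|\beta_v\|_2/2$ from both $\beta_v$ and $\beta_{v'}$, then $v^Tv'>1/2$. By the exponential moment bound in Step 3, it can be this close for only an $o(1)$ fraction of $v$. Averaging over the seed proves (ii).

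*Step 5: proof of (iii).* Let $D=\lfloor n^{\varepsilon/5}\rfloor$, and expand the likelihood ratio $E_v\prod_i[1+\{R_v(X_i,Y_i)-1\}]$ over subsets of the observations. The terms are mutually orthogonal under $P_0^n$. Those involving more than $D$ observations are orthogonal to $T$.

By (B.4) and (B.5), the remaining nonconstant terms have total squared norm
$$
\sum_{k=1}^D\binom nkE\chi(v,v')^k\le\sum_{k\ge1}(Cn^{-\varepsilon/4})^k+2eDn^D\exp(-n^{\varepsilon/4}/2)=o(1).
$$
The Cauchy–Schwarz inequality completes the proof. $\square$

## Appendix C Additional technical results

Throughout this appendix, $k=\lceil L\rceil$ and $\|\xi\|_{L^k}=(E|\xi|^k)^{1/k}$. By Markov's inequality, $|\xi|\le e^2\|\xi\|_{L^k}$ with probability at least $1-n^{-2}$.

**Proof of Lemma 1.** Let $g_i(t)=\rho_\tau(\epsilon_i+r_i-t)-\rho_\tau(\epsilon_i+r_i)$ and $g(u)=\sum_ig_i(u_i)$. Each $g_i$ is convex and 1-Lipschitz, with $g_i(0)=0$.

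Define
$$
\Phi_i(t)=E\{\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)\}=\int_0^t\{P(\epsilon_i\le x)-\tau\}\,dx .
$$
By (C1), $\Phi_i(t)\ge(m_0/2)\min(t^2,|t|)$ and $\Phi_i(-r_i)\le\bar m\delta^2$. Also $Eg_i(t)=\Phi_i(t-r_i)-\Phi_i(-r_i)$, and
$$
\min\{(t-r)^2,|t-r|\}\ge\tfrac14\min(t^2,|t|)-r^2 .
$$
Hence
$$
Eg(u)\ge m_0H(u)/8-Cn\delta^2. \tag{C.1}
$$
Let $\sigma$ be a vector of independent Rademacher signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for any bounded deterministic set $\mathcal U$,
$$
\Big\|\sup_{u\in\mathcal U}|g(u)-Eg(u)|\Big\|_{L^k}\le4\Big\|\sup_{u\in\mathcal U}|\sigma^Tu|\Big\|_{L^k}. \tag{C.2}
$$

*Dense case.* Let $\Pi$ be the orthogonal projection onto $V$, so that $\Pi_{ii}\le h/m_1$. Take $\mathcal U=\{u\in V:H(u)\le t\}$. Splitting the coordinates of $u$ at absolute value one gives
$$
|\sigma^Tu|=|(\Pi\sigma)^Tu|\le\sqrt t\,\|\Pi\sigma\|_2+t\|\Pi\sigma\|_\infty .
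$$
The right side of (C.2) is therefore at most $C\sqrt{(p+L)t}+Ct\sqrt{hL}$.

Take $t=C'B$ with $C'$ large. By (C.1) and (C3), with probability at least $1-n^{-2}$ we have $g(u)>1$ for all $u\in V$ with $H(u)=t$. By convexity along rays, the same holds when $H(u)>t$. The hypothesis on $\beta$ says that $g(u)\le1$, so $H(u)<t$.

*Regularized case.* Apply (C.2) to $\{\mathbb X\Delta:\|\Delta\|_1\le t\}$ for dyadic $t\in[1/n,2n]$. The columns of $\mathbb X$ have length at most $\sqrt{k_un}$, and $p\le n$. So the right side of (C.2) is at most $Ct\sqrt{k_unL}$, with $C$ absolute.

With probability at least $1-C/n$, all $u=\mathbb X\Delta$ with $\|\Delta\|_1\le n$ therefore satisfy
$$
g(u)\ge m_0H(u)/8-C(n\delta^2+1)-C_4\sqrt{nL}\,\|\Delta\|_1, \tag{C.3}
$$
where $C_4$ depends only on $k_u$.

If $a=\|\Delta\|_1/n>1$, apply (C.3) to $\Delta/a$. We have $g(u)\ge ag(u/a)$ and $aH(u/a)\ge H(u)-an$. The additional terms are at most $C\|\Delta\|_1\le\sqrt{nL}\|\Delta\|_1$. Thus (C.3) holds for all $\Delta$ after $C_4$ is increased by one.

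Take $k_0\ge C_4$ and $\Delta=\beta-\beta^*$. For every $S$,
$$
\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1-2\|\beta^*_{S^c}\|_1 .
$$
Combining this with (C.3) and $F(\beta)\le F(\beta^*)+1/n$ gives
$$
H(u)\le C\big\{n\delta^2+1+\sqrt{nL}\,(\|\Delta_S\|_1+\|\beta^*_{S^c}\|_1)\big\}.
$$
Finally, $\sqrt n\|\Delta_S\|_1\le\sqrt{|S|/m_1}\,\|u\|_2$. Choosing the minimizing $S$ in the definition of $B$ proves the claim. $\square$

**Proof of Lemma 2.** Put $B_i=b_ib_i^T$. Then $B_i^2\preceq2hB_i$ and $\sum_iB_i=G+hI\preceq(k_u+1)I$. Define
$$
M=\sum_{i\ne j}\psi_i\psi_jG_{ij}\,B_i\otimes B_j .
$$
The $\psi_i$ are independent, centered and bounded by one. We use two standard results.

- Decoupling (Foucart and Rauhut, 2013, Theorem 8.11) gives $E\|M\|^k\le4^kE\|M'\|^k$. Here $M'=\sum_i\psi_iB_i\otimes N_i$, $N_i=\sum_{j\ne i}\psi_j'G_{ij}B_j$, and $\psi'$ is an independent copy of $\psi$.
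- The matrix Hoeffding inequality (Tropp, 2012) gives $(E\|\sum_i\psi_iQ_i\|^k)^{1/k}\le C\sqrt L\,\|\sum_iQ_i^2\|^{1/2}$ for fixed symmetric matrices $Q_i$ of order at most $n^2$.

Apply the second result to each $N_i$. Since $n^{1/k}\le e$,
$$
\big(E\max_i\|N_i\|^k\big)^{1/k}\le C\theta\sqrt{(k_u+1)hL}.
$$
Next, $\|\sum_iB_i^2\otimes N_i^2\|\le2h(k_u+1)\max_i\|N_i\|^2$. Applying the second result again, conditionally on $\psi'$, gives
$$
(E\|M\|^k)^{1/k}\le C(k_u+1)h\theta L,
$$
with $C$ absolute. For $C_0$ large, $\|M\|\le\kappa^2$ with probability at least $1-n^{-2}$.

On this event, every pair $(\Gamma,\Omega)$ allowed in the definition of $\mathcal K$ satisfies
$$
\psi^T(\Omega\circ G)\psi=\sum_i\psi_i^2G_{ii}\Omega_{ii}+\operatorname{tr}(\Gamma M)\le h\operatorname{tr}\Omega+\|M\|\le2\kappa^2 .
$$
By (2), this quantity bounds $(\psi^Tz)^2$. By (2) and the Schur product theorem, it also bounds $\psi^T\{(ww^T)\circ G\}\psi=\|A^T(w\circ\psi)\|_2^2$. $\square$
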